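# Incremental q-means: An exponential query speedup for sampling the clusters of growing sparse datasets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The q-means algorithm of Kerenidis, Landman, Luongo and Prakash has a cost per iteration that is polylogarithmic in the number $N$ of points, but classical sampling has since matched this dependence. We show that clustering nevertheless admits an exponential speedup in the same input model. Our algorithm, incremental q-means, applies to data stored in QRAM as a sequence of batches that are well-clusterable in spectral norm, with clusters that persist from one batch to the next. It clusters the first batch classically and carries the result through the later batches as a quantum state. It needs no initial centroids or labels, and it outputs random points together with their clusters. On a random model of sparse ratings with two clusters and batches of doubling size, it samples from the optimal 2-means clustering with error $o(1)$ in time $\mathrm{polylog}(N)$. We prove unconditionally that a classical algorithm with the same data structure needs $N^{1-o(1)}$ queries to do noticeably better than guessing. Loading the data is not charged to either side.

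## 1 Introduction

Quantum machine learning aims to extract the structure of a dataset in much less time than it takes to read it. Clustering is a basic test of this aim. The q-means algorithm [KLLP19] performs an approximate iteration of Lloyd's algorithm in time polylogarithmic in $N$, which its authors presented as an exponential speedup. Classical algorithms with comparable access to the data were later shown to achieve the same dependence on $N$ [CDLT25]. This leaves open whether a quantum computer can be exponentially faster at finding clusters that are well separated.

We show that it can, already for two clusters in random data. We keep one primitive of q-means, the multiplication of a cluster's characteristic vector by the data matrix. We discard the measurement of the centroids, and we use the order in which the data arrived.

Think of a rating service that starts with few users and few items, and then grows. Its earliest data can be clustered by a small classical computation. Each generation of users shares items with the next, so the clusters of one generation determine those of the next. A quantum computer can make this passage by a unitary, and the costs of $\log N$ passages add. A classical algorithm that labels one point by consulting many earlier points sees these costs multiply. Our lower bound shows that no classical strategy avoids a nearly linear cost.

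### 1.1 Related work

Lloyd, Mohseni and Rebentrost [LMR13] proposed a superposition of labelled points as the output of quantum clustering. We use the same output. The cost per iteration of q-means was improved in [CDLT25, Che+25], both of which also give classical algorithms polylogarithmic in $N$. Quantum coresets give approximation guarantees with a quadratic speedup in $N$ [XCLJ23].

Quantum linear algebra can be simulated classically with overhead polynomial in $\|V\|_F/\|V\|$, for fixed accuracy and conditioning [CGL+20]. The remaining quartic gap is attained [CHKO26]. A quartic speedup over the best known classical method has also been found for community detection in hypergraphs [SZ25]. The exponential advantages of [Zha+26] concern memory. To our knowledge, no published work proves a superpolynomial query separation for $k$-means on classical data when both sides have the same data structure. Our datasets are sparse and have $\|V\|_F^2/\|V\|^2=N^{1-o(1)}$, so they are consistent with the simulation results.

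Exponential separations are known for specially constructed oracles, such as glued trees [CCD+03], Forrelation [BS21], and matrices that encode quantum circuits [MS24]. Our instances consist of two planted clusters, independent noise and a random sparsity pattern. Each batch is a bipartite version of the censored block model [ABBS14].

Following a sequence of states with large consecutive overlaps is an idea of Aharonov and Ta-Shma [AT03]; see also [WA08]. Starting an eigenvector computation from a smaller instance appears in [JP03]. Our passage between batches is the singular vector transformation of [GSLW19]. The lower bound starts from the standard comparison between noisy channels and percolation [EKPS00]. It also uses the decomposition of sparse graphs into long paths of degree-two vertices [GGH01]. From that decomposition we derive a path count that holds for every subgraph an adaptive algorithm could read.

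### 1.2 The $k$-means problem

The data are the rows $v_1,\dots,v_N$ of a matrix $V\in\mathbb R^{N\times d}$. A partition into clusters $C_1,\dots,C_k$, with centroids $c_1,\dots,c_k$, has cost
$$\mathrm{RSS}=\sum_j\sum_{i\in C_j}\|v_i-c_j\|^2=\|V\|_F^2-\|PV\|_F^2. \tag{1}$$
Here $P$ projects onto the vectors that are constant on each cluster. An optimal $k$-means clustering minimizes (1).

### 1.3 Clustering by sampling

Writing down all labels takes time $N$. A sublinear algorithm can instead be asked to *sample from the clustering*, that is, to return uniformly random points with their labels. Such samples give the cluster proportions, representatives of each large cluster, and the average over each large cluster of any bounded attribute.

The quantum algorithm has access to the QRAM data structures for the rows and columns of each batch. In our lower bound all nonzero entries have the same magnitude. The classical algorithm is told the positions of all of them for free, and one *query* returns an entire row or column of $V$. Its computation is unrestricted. It can therefore read any cell of the quantum algorithm's data structures, or perform any $\ell_2$-sampling operation, with at most one query.

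### 1.4 Our results

Definition 1 below introduces $(\zeta,\kappa)$-well-clusterable sequences of batches. The parameter $\zeta$ bounds the noise in spectral norm and the inconsistency between batches. The parameter $\kappa$ is a condition number of the centroids on the features that consecutive batches share. As in q-means, $\mu$ is the parameter of quantum linear algebra.

**Result 1.** *Given a $(\zeta,\kappa)$-well-clusterable sequence of $T$ batches in QRAM, incremental q-means first runs a polynomial-time classical computation on the first batch alone. It then prepares the superposition of labelled points of any batch in time $\widetilde O(T\kappa^2\mu)$, with error $\delta+O((T+\sqrt k)\kappa\zeta)$. For $k=2$ the error is $\delta+O(\kappa\zeta)$, independently of $T$.*

Here $\delta>0$ is a precision parameter, and $\widetilde O$ hides factors polylogarithmic in $N,d,\kappa,\mu$ and $1/\delta$. The formal statement is Theorem 5.1. Our main result, stated formally as Theorem 6.1, is that this performance is out of classical reach.

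**Result 2.** *On the random ratings model of Section 6, a quantum algorithm running in time $\mathrm{polylog}(N)$ draws two random points and reports whether the optimal 2-means clustering puts them together, with error $o(1)$. For every fixed $\alpha\in(0,1)$, a classical algorithm making $N^{1-\alpha}$ queries has error at least $1/2-o(1)$. The same separation holds for a question about the planted clusters with a one-bit answer.*

Since $N$ queries reveal the whole input, the classical bound is optimal up to a factor $N^{o(1)}$.

These results have three limits. First, costs are counted once the data structure is in place, as for q-means; arbitrary linear-time preprocessing could solve the problem outright. Second, we obtain labels of random points, and do not obtain the label of a prescribed point or a list of all centroid coordinates. Third, our clusters are tight in spectral norm, as in [KK10], whereas [KLLP19] asks that points be close to their centroids in Euclidean distance.

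## 2 Quantum preliminaries

We write $\|M\|$ for the spectral norm and $\sigma_j(M)$ for the $j$th largest singular value. The matrix $M_{\ge\tau}$ is obtained by discarding the singular values below $\tau$. If $M=\sum_j\sigma_ju_jw_j^\dagger$ and $p$ is an odd polynomial, then $p(M)=\sum_jp(\sigma_j)u_jw_j^\dagger$.

A unitary $U$ *block-encodes* $M$ if $(\langle0|\otimes I)U(|0\rangle\otimes I)=M$, after padding $M$ with zeros. Products and convex combinations of two block-encoded matrices can be block-encoded with one controlled use of each unitary [GSLW19].

Let $s_q(M)=\max_i\sum_j|M_{ij}|^q$, and define
$$\mu(M)=\min\Big(\|M\|_F,\ \min_{q\in[0,1]}\sqrt{s_{2q}(M)\,s_{2(1-q)}(M^T)}\Big).$$
Our separation uses $q=1/2$. This bounds $\mu(M)$ by the largest $\ell_1$ norm of a row or column.

**Theorem 2.1 (QRAM data structure [KP20, CGJ19]).** *If $M\in\mathbb R^{N\times d}$ is stored in the appropriate QRAM data structure, then a matrix within $\delta$ of $M/\mu(M)$ can be block-encoded in time $\mathrm{polylog}(Nd/\delta)$. The data structure stores the signs of the entries and partial sums of powers of their magnitudes.*

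**Theorem 2.2 (Singular value transformation [GSLW19]).**

1. *Let $U$ block-encode $M$. Let $p$ be an odd real polynomial of degree $m$ with $|p|\le1$ on $[-1,1]$. Then $p(M)$ can be block-encoded with $O(m)$ uses of $U$ and $U^\dagger$.*
2. *For $\tau,\delta\in(0,1/2]$ there is such a polynomial, of degree $O(\tau^{-1}\log(1/\delta))$, with $p\ge1-\delta$ on $[\tau,1]$.*
3. *Let $U$ block-encode $M/\mu$, where $\|M\|\le1\le\mu$ and $M$ has no singular value in $(\tau/2,\tau)$. Then a matrix within $\delta$ of $M_{\ge\tau}/2$ can be block-encoded with $\widetilde O(\mu/\tau)$ uses of $U$ and $U^\dagger$.*

*Each use is accompanied by a number of other gates linear in the number of ancillas.*

Part 3 combines uniform amplification with threshold projection, which are Theorems 30 and 31 in the full version of [GSLW19].

## 3 Modelling well-clusterable sequences

The rows of $V$ are divided into batches $V_1,\dots,V_T$, with $T\ge2$. Batch $t$ has $n_t$ rows and is rescaled so that $\|V_t\|\le1$. Let $e_t$ be the uniform unit vector on these rows. The centred batch is $\bar V_t=(I-e_te_t^T)V_t$.

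A labelling $\ell:[N]\to[k]$, with $k\ge2$, splits batch $t$ into clusters $C_{t,1},\dots,C_{t,k}$, which we assume are nonempty. Let $X_t$ be the $n_t\times k$ matrix whose columns are their normalized characteristic vectors. Then $W_t=X_tX_t^TV_t$ replaces each point by the centroid $c_{t,j}$ of its cluster. The unit vector $a_t=X_t^Te_t$ lists the square roots of the cluster proportions. We compare the centroids of consecutive batches through the $k\times k$ matrix
$$B_t=X_{t+1}^T\big(\bar V_{t+1}\bar V_t^T+e_{t+1}e_t^T\big)X_t .$$

**Definition 1 (Well-clusterable sequence).** Let $\kappa\ge1$ and $\kappa\zeta\le1/12$. The sequence is *$(\zeta,\kappa)$-well-clusterable* if there is a labelling for which the following hold.

1. (Proximity to the centroids.) $\|V_t-W_t\|\le\zeta$ for all $t$.
2. (Stable proportions.) $\|a_t-a_1\|\le\zeta$ for all $t$.
3. (Persistent separation.) For all $t<T$, the matrix $B_t$ is within $\zeta$ of a real symmetric matrix $S_t\succeq I/\kappa$.

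To interpret the last condition, suppose that two consecutive batches have the same proportions. Suppose also that their centroids agree, up to a positive factor, on the features that both batches use. Then $B_t$ is a Gram matrix. It is positive definite exactly when the centroids are affinely independent on the shared features. Batches that are not consecutive need not share any feature.

For the rest of Sections 3–5 we fix a well-clusterable sequence and set $\tau=1/(2\kappa)$.

**Claim 3.1.** *We have $\|B_t\|\le1$, $\sigma_{k-1}(\bar V_t)\ge\tau$ and $\sigma_k(\bar V_t)\le\zeta$. For $j\ne j'$,*
$$\|c_{t,j}-c_{t,j'}\|\ge\tau\sqrt{|C_{t,j}|^{-1}+|C_{t,j'}|^{-1}}.$$

*Proof.* Let $M_t=X_t^T[\bar V_t,\ e_t]$. Since $e_t^T\bar V_t=0$, we have $\|M_t\|\le1$. Hence $B_t=M_{t+1}M_t^T$ has norm at most 1. Its singular values are at least $1/\kappa-\zeta\ge\tau$. It follows that $\|M_t^Tb\|\ge\tau\|b\|$ for all $b\in\mathbb R^k$ and all $t\le T$. In particular,
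$$\|\bar V_t^TX_tb\|\ge\tau\|b\|\qquad\text{whenever } b\perp a_t.$$
This gives the bound on $\sigma_{k-1}$. For the centroids, take $b$ with entries $|C_{t,j}|^{-1/2}$ and $-|C_{t,j'}|^{-1/2}$ in positions $j$ and $j'$, and zeros elsewhere. Finally, $\bar W_t=X_tX_t^T\bar V_t$ has rank at most $k-1$, and $\bar V_t-\bar W_t=V_t-W_t$. This bounds $\sigma_k$. ∎

The next claim is the usual rounding argument of spectral clustering [LR15].

**Claim 3.2.** *Partition batch $t$ into at most $k$ parts. Let $W'$ have rows that are constant on each part, and suppose $\|W'-W_t\|_F^2\le\theta$. Then, after renaming, the partition disagrees with $\ell$ on at most a $9\kappa^2\theta$ fraction of the batch.*

*Proof.* We may assume $9\kappa^2\theta<1$. Call $i\in C_{t,j}$ good if row $i$ of $W'$ is at distance less than $(3\kappa)^{-1}|C_{t,j}|^{-1/2}$ from $c_{t,j}$. All but a $9\kappa^2\theta$ fraction of each cluster is good. By Claim 3.1 and $\sqrt2/3<1/2$, good points of different clusters lie in different parts. Every cluster has a good point and there are at most $k$ parts. So the good points of each cluster lie in a single part. ∎

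**Claim 3.3.** *Every optimal $k$-means clustering of batch $t$ agrees with $\ell$, after renaming, on all but an $18k\kappa^2\zeta$ fraction of the batch.*

*Proof.* Let $P$ be its projector. By (1), $\|PV_t\|_F\ge\|W_t\|_F$. Since $P$ has rank at most $k$, this gives $\|PW_t\|_F\ge\|W_t\|_F-\sqrt k\,\zeta$. Using $\|W_t\|_F\le\sqrt k$, we get
$$\|W_t-PW_t\|_F^2=\|W_t\|_F^2-\|PW_t\|_F^2\le2k\zeta.$$
Apply Claim 3.2 to $W'=PW_t$. ∎

## 4 The incremental q-means algorithm

The goal is to prepare the superposition of labelled points of batch $t$,
$$|\Psi_t\rangle=\frac1{\sqrt{n_t}}\sum_{i\in\text{batch }t}|i\rangle|\ell(i)\rangle=(X_t\otimes I)|\omega_t\rangle,\qquad |\omega_t\rangle=\sum_j(a_t)_j|j\rangle|j\rangle. \tag{2}$$
Measuring it gives a labelled random point. Choosing $t$ with probability $n_t/N$ gives a labelled random point of the whole dataset.

> **Algorithm 1: incremental q-means.**
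>
> **Input:** batches $V_1,\dots,V_T$ in QRAM, parameters $k,\kappa,\delta$, and a target batch $t^*$.
>
> **Output:** an approximation of $|\Psi_{t^*}\rangle$.
>
> **Step 1: Initial clustering.** Cluster $V_1$ classically and prepare its superposition of labelled points.
>
> For $t=1,\dots,t^*-1$, perform Steps 2 and 3.
>
> **Step 2: Batch comparison.** With $\hat V_t=(\bar V_t)_{\ge\tau}$, construct a block-encoding of $A_t/5$, where $A_t=\hat V_{t+1}\hat V_t^T+e_{t+1}e_t^T$.
>
> **Step 3: Label transport.** Apply to the index register a block-encoding of $p(A_t/5)$, where $p$ approximates the sign function. Use fresh ancillas and make no measurement.

### 4.1 Step 1: Initial clustering

Let $V'$ be the best rank-$k$ approximation of $V_1$. The matrix $V'-W_1$ has rank at most $2k$ and norm at most $2\zeta$, so $\|V'-W_1\|_F^2\le8k\zeta^2$.

We run a deterministic polynomial-time constant-factor approximation for $k$-means [JV01] on the rows of $V'$. Replacing each row by its centre gives a matrix $W'$ with $\|W'-V'\|_F=O(\|W_1-V'\|_F)$. By the triangle inequality and Claim 3.2, the labels are wrong on an $O(k\kappa^2\zeta^2)$ fraction of the batch, after a renaming of $\ell$ that we now fix.

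We compute these labels once and store them in QRAM. The state prepared from them is within $O(\sqrt k\,\kappa\zeta)$ of $|\Psi_1\rangle$.

### 4.2 Step 2: Batch comparison

The matrix $A_t$ is a linear analogue of a Lloyd iteration. Multiplication by $\hat V_t^T$ turns a cluster into its centroid. Multiplication by $\hat V_{t+1}$ scores the next batch against that centroid.

By Claim 3.1, $\bar V_t$ has no singular value in $(\tau/2,\tau)$. Theorems 2.1 and 2.2(3) therefore give a block-encoding of $\hat V_t/2$, to any desired accuracy. We then take the convex combination
$$\frac{A_t}5=\frac45\cdot\frac{\hat V_{t+1}}2\cdot\frac{\hat V_t^T}2+\frac15\,e_{t+1}e_t^T .$$

### 4.3 Step 3: Label transport

Multiplying by $A_t$ would mix the clusters according to $B_t$, and would lose amplitude at every batch. We avoid both effects by sending the large singular values of $A_t$ to 1. This works because the polar factor of a positive definite matrix is the identity.

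**Lemma 4.1 (Transport).** *Let $Y$ and $Y'$ have $k$ orthonormal columns each. Let $S\succeq\tau I$, and suppose $\|A-Y'SY^\dagger\|\le\eta$ and $\|A\|\le5$. Let $p$ be an odd real polynomial with $|p|\le1$ on $[-1,1]$ and $p\ge1-\delta'$ on $[\tau/10,1]$. If $U$ block-encodes $p(A/5)$, then for every unit vector $b\in\mathbb C^k$,*
$$\big\|\,U|0\rangle|Yb\rangle-|0\rangle|Y'b\rangle\,\big\|\le4\eta/\tau+\sqrt{2\delta'}.$$

*Proof.* Define
$$\mathcal A=\begin{pmatrix}0&A\\A^\dagger&0\end{pmatrix},\qquad J=\frac1{\sqrt2}\begin{pmatrix}Y'\\Y\end{pmatrix}.$$
Since $S$ is Hermitian, $E=\mathcal AJ-JS$ has norm at most $\eta$. Let $\Pi$ be the spectral projector of $\mathcal A$ for $(-\infty,\tau/2]$. Integrating the derivative of $e^{u\mathcal A}\Pi Je^{-uS}$ gives the Davis–Kahan bound
$$\|\Pi J\|=\Big\|\int_0^\infty e^{u\mathcal A}\,\Pi E\,e^{-uS}\,du\Big\|\le2\eta/\tau.$$
The operator $p(\mathcal A/5)$ is at least $-1$ on the range of $\Pi$, and at least $1-\delta'$ on its orthogonal complement. Since $p$ is odd,
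$$\operatorname{Re}\langle Y'b,\ p(A/5)Yb\rangle=\langle Jb,\ p(\mathcal A/5)Jb\rangle\ge1-\delta'-2(2\eta/\tau)^2.$$
The two states in the statement are unit vectors. Their squared distance is therefore at most $2\delta'+(4\eta/\tau)^2$. ∎

This is a bound in operator norm, so it also holds when the index register is entangled with the label register.

## 5 Analysis

**Theorem 5.1 (Incremental q-means).** *Let $V_1,\dots,V_T$ be a $(\zeta,\kappa)$-well-clusterable sequence stored in QRAM. Let $\mu=\max(1,\max_t\mu(V_t))$ and $\delta\in(0,1)$. After a classical computation taking time polynomial in the size of $V_1$, Algorithm 1 prepares any $|\Psi_t\rangle$ in time $\widetilde O(T\kappa^2\mu)$, with error at most*
$$\delta+O\big((T+\sqrt k)\kappa\zeta\big).$$
*If $k=2$, the error is at most $\delta+O(\kappa\zeta)$. The labels are correct up to one renaming, common to all batches and all runs.*

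The size of $V_1$ does not count its zero columns. By Claim 3.3, the labels $\ell$ are close to those of an optimal $k$-means clustering of each batch whenever $k\kappa^2\zeta$ is small.

### 5.1 Error analysis

We implement $A_t$ to accuracy $\delta\tau/(8T)$ and take $\delta'=\delta^2/(8T^2)$. In Lemma 4.1, these two choices contribute at most $\delta/T$ per batch.

**Any number of clusters.** We have $\|\hat V_t-\bar W_t\|\le2\zeta$ by Claim 3.1 and Definition 1. Also,
$$X_{t+1}B_tX_t^T=\bar W_{t+1}\bar W_t^T+e_{t+1}e_t^T.$$
Hence $\|A_t-X_{t+1}S_tX_t^T\|\le5\zeta$. By Lemma 4.1, Step 3 maps $(X_t\otimes I)|\omega_1\rangle$ to $(X_{t+1}\otimes I)|\omega_1\rangle$ with error at most $40\kappa\zeta+\delta/T$. The steps are unitary, so their errors add. Adding the error of Step 1 and $\|\omega_t-\omega_1\|\le\zeta$ gives the first bound.

**Two clusters.** Here the thresholding in Step 2 prevents errors from accumulating. We show that the algorithm follows a nearby sequence of states exactly, apart from the implementation error.

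Let $b_t=((a_t)_2,-(a_t)_1)$, $z_t=X_tb_t$ and $m_t=\bar V_t^Tz_t$. Then
$$X_t=e_ta_t^T+z_tb_t^T,\qquad B_t=a_{t+1}a_t^T+\langle m_{t+1},m_t\rangle\,b_{t+1}b_t^T. \tag{3}$$
Since $\|b_{t+1}-b_t\|\le2\zeta$ and $\|B_t\|\le1$,
$$\langle m_{t+1},m_t\rangle=b_{t+1}^TB_tb_t\ge b_t^TS_tb_t-3\zeta\ge1/\kappa-3\zeta.$$

Let $u_t$ be the top left singular vector of $\bar V_t$, with its sign chosen so that $\langle u_t,z_t\rangle\ge0$. By Claim 3.1, $\hat V_t=u_ty_t^T$ with $y_t=\bar V_t^Tu_t$. The matrix $(I-z_tz_t^T)\bar V_t=\bar V_t-\bar W_t$ has norm at most $\zeta$. So the component of $u_t$ orthogonal to $z_t$ has norm at most $\zeta/\|\bar V_t\|$. Consequently,
$$\|u_t-z_t\|\le\sqrt2\,\zeta/\|\bar V_t\|\le3\kappa\zeta,\qquad \|y_t-m_t\|\le\sqrt2\,\zeta.$$
It follows that $g_t:=\langle y_{t+1},y_t\rangle\ge1/\kappa-6\zeta\ge\tau$.

Set $Y_t=e_ta_1^T+u_tb_1^T$. Its columns are orthonormal because $u_t\perp e_t$, and (3) gives $\|Y_t-X_t\|\le5\kappa\zeta$. We have the exact identity
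$$A_t=Y_{t+1}\big(a_1a_1^T+g_t\,b_1b_1^T\big)Y_t^T,$$
in which the middle factor is at least $\tau I$. By Lemma 4.1, the algorithm maps $(Y_1\otimes I)|\omega_1\rangle$ to $(Y_t\otimes I)|\omega_1\rangle$ with total error at most $\delta$. The first of these states is within $O(\kappa\zeta)$ of the output of Step 1. The second is within $O(\kappa\zeta)$ of $|\Psi_t\rangle$. This gives the second bound.

### 5.2 Runtime analysis

Composing Theorem 2.1 with the projector $I-e_te_t^T$ block-encodes $\bar V_t/\mu$ in polylogarithmic time. One use of the block-encoding in Step 2 then costs $\widetilde O(\kappa\mu)$. By Theorem 2.2(2), Step 3 makes $\widetilde O(\kappa)$ such uses. All accuracy parameters enter logarithmically. The total over $T$ batches is $\widetilde O(T\kappa^2\mu)$, which proves Theorem 5.1. ∎

## 6 An exponential separation on random data

### 6.1 The ratings model

All asymptotics in this section are as $T\to\infty$. Set
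$$s=T^2,\qquad \varepsilon=\frac{\ln T}{T},\qquad n_t=2^ts.$$
The rows are *users*, in batches $R_1,\dots,R_T$. The columns are *items*, in blocks $D_1,\dots,D_{T+1}$. Their sizes are $|R_t|=|D_t|=n_t$. Thus $N=(2^{T+1}-2)s=2^{T+o(T)}$ and $d\le3N$. The data are generated as follows.

1. Each user $i$ has a type $x_i$ and each item $j$ has a sign $w_j$. These are independent and uniform in $\{\pm1\}$.
2. Each user in $R_t$ rates each item in $D_t\cup D_{t+1}$ independently with probability $2^{-t}$. Let $H$ be the bipartite graph of rated pairs.
3. Each rating is independently *faithful* with probability $\varepsilon$, and then equals $x_iw_j$. Otherwise it is a uniformly random sign.

The entry $V_{ij}$ is the rating divided by $2\varepsilon s$, or zero if there is no rating. The input does not say which ratings are faithful. Both $H$ and the division into batches are independent of the types.

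**Theorem 6.1 (Exponential separation).** *Consider the following tasks in the ratings model.*

- **(A)** *Output two independent uniformly random users, and a bit saying whether an optimal 2-means clustering of $V$ puts them together. Ties between optimal clusterings are broken by any fixed rule. The error is the total variation distance from this distribution, averaged over $V$.*
- **(B)** *Output two distinct users in $R_T$ of the same type.*
- **(C)** *Given in addition the values $x_ix_N$ for all $i\in R_T$, output $x_1x_N$. Here user $1$ lies in $R_1$ and user $N$ lies in $R_T$.*

*In (B) and (C) the error is the failure probability. Each task has a quantum algorithm with error $o(1)$ and running time $\mathrm{polylog}(N)$, given the input in QRAM. For every fixed $\alpha\in(0,1)$, any classical algorithm that knows $H$ and makes at most $N^{1-\alpha}$ row or column queries has error at least $1/2-o(1)$ on each task.*

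In (C), the classical algorithm receives the additional values for free. We prove the upper bound in Section 6.2 and the lower bound in Sections 6.3 and 6.4.

### 6.2 The quantum upper bound

We use the following bound [BvH16, Corollary 3.12 and Remark 3.13]. Let a symmetric $n\times n$ matrix have independent centred entries on and above the diagonal, bounded by 2. Suppose the variances in each row sum to at most $\nu^2$. Then its norm exceeds $C\nu+u$ with probability at most $ne^{-u^2/C}$, for a universal constant $C$.

Write $V=\Gamma+Z$, where $\Gamma=\mathbb E[V\mid x,w]$. With probability $1-o(1)$, the following three facts hold.

- All degrees in $H$ are at most $\Delta:=4s$. This follows from a Chernoff bound, since the expected degrees are at most $3s$ and $s\gg\log N$.
- In every batch, both types have proportion $1/2\pm T^{-1/2}$, by Hoeffding's inequality.
- $\|Z\|=O(\sqrt s/(\varepsilon s))=O(1/\ln T)$. This follows by applying the cited bound to the symmetric dilation of $2\varepsilon sZ$, conditionally on $x,w$, with $\nu^2=3s$ and $u=T$.

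We assume these facts in this subsection. Batch $t$ of $\Gamma$ equals $\hat x_t\gamma_t^T$, where $\hat x_t=x|_{R_t}/\sqrt{n_t}$ and $\gamma_t=w|_{D_t\cup D_{t+1}}/(2\sqrt{n_t})$. We have
$$\|\gamma_t\|^2=\frac34,\qquad \langle\gamma_t,\gamma_{t+1}\rangle=\frac{\sqrt2}4,\qquad \langle\gamma_t,\gamma_{t'}\rangle=0\ \text{ if }|t-t'|\ge2. \tag{4}$$

**Claim 6.2.** *With the types as labels, the batches are $(o(1),3)$-well-clusterable, and $\mu\le2T$.*

*Proof.* First, $\|V_t\|\le\sqrt3/2+o(1)\le1$. The rows of $\Gamma$ are constant on each cluster of a batch, so $\|V_t-W_t\|\le\|Z\|$.

The vectors $a_t$ and $b_t$ are within $o(1)$ of $a=(1,1)/\sqrt2$ and $b=(1,-1)/\sqrt2$, uniformly in $t$. Hence $z_t=\hat x_t+o(1)$ and $m_t=V_t^Tz_t=\gamma_t+o(1)$. By (3) and (4),
$$B_t=aa^T+\frac{\sqrt2}{4}\,bb^T+o(1),$$
and $\sqrt2/4>1/3$.

Finally, every row and column has $\ell_1$ norm at most $\Delta/(2\varepsilon s)\le2T$. ∎

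The types are also essentially optimal for the dataset taken as a whole.

**Claim 6.3.** *Every optimal 2-means clustering of $V$ agrees with the partition by type on all but $o(N)$ users.*

*Proof.* For a nonempty set $S$ of users, let $g(S)=\|\Gamma^T1_S\|^2/|S|$, and put $g(\emptyset)=0$. Let $\beta_t=(2/n_t)\sum_{i\in S\cap R_t}x_i$, with $\beta_0=0$. By (4),
$$|S|\,g(S)=\sum_{t=1}^Tn_t\Big(\frac3{16}\beta_t^2+\frac18\beta_{t-1}\beta_t\Big). \tag{5}$$
We have $|\beta_t|\le1+o(1)$ and $|S|\ge\frac12\sum_tn_t|\beta_t|$. Therefore $g(S)\le5/8+o(1)$ for all $S$. Each type class attains $5/8+o(1)$.

By (1) and $\|Z\|=o(1)$, the partition $(S,S^c)$ has cost $\|V\|_F^2-g(S)-g(S^c)+o(1)$. So the larger part $S$ of an optimal partition has $g(S)\ge5/8-o(1)$. For this part, (5) is at least $(5/16-o(1))N$.

Every bracket in (5) is at most $5/16+o(1)$. For any fixed $m$, the last $m$ brackets must therefore equal $5/16+o(1)$. This forces the last $m$ values $\beta_t$ to be all $1+o(1)$ or all $-1+o(1)$. On those batches, $S$ thus differs from one type class in $o(N)$ users. The remaining batches contain at most $2^{-m}N$ users, and $m$ is arbitrary. ∎

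The first batch is a $2s\times6s$ matrix after removing zero columns. Theorem 5.1, with $\delta=1/T$, therefore gives labelled random users with error $o(1)$ in total time $\mathrm{polylog}(N)$.

Two samples from the whole dataset solve (A), by Claim 6.3. Among three samples from $R_T$, two have the same label, which solves (B).

For (C), shuffle $R_1$ before Step 1. Its users are exchangeable, so user 1 is mislabelled with probability $o(1)$. A labelled sample $i\in R_T$ then gives $x_1x_i$, which we multiply by the supplied value $x_ix_N$.

### 6.3 Paths in small subgraphs

The lower bound rests on showing that the ratings read by a classical algorithm contain no useful path of faithful ratings. A given path of length $y$ is faithful with probability at most $(2\varepsilon)^y$. Since $\varepsilon\sqrt\Delta\to\infty$, a bound of $\Delta^{y/2}$ on the number of paths would not suffice. We obtain an exponent strictly below $1/2$.

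**Lemma 6.4 (Path counting).** *Let $G$ be a graph with maximum degree at most $\Delta$ and at most $\Delta^L$ vertices. Suppose every subgraph with $m$ vertices has at most $(1+\xi)m$ edges, for all $m$. Let $r\ge1$ be an integer with $5\xi r<1$. Then the number of simple paths of length $y$ between any two given vertices is at most*
$$\big(6\,\Delta^{L/(2L+r)}\big)^y .$$

*Proof.* **Decomposition.** We first show that every nonempty subgraph contains a *block* of one of three kinds:

- a vertex of degree at most one;
- a connected component that is a cycle;
- a *thread*, meaning a path of $r+1$ vertices of degree two, with one edge leaving it at each end.

Suppose a subgraph on $m$ vertices has no block of the first two kinds. Then all degrees are at least two, and $\sum_v(\deg v-2)\le2\xi m$. So at most $2\xi m$ vertices have degree at least three, and their degrees sum to at most $6\xi m$. The vertices of degree two therefore form at most $3\xi m$ maximal paths. If each of these had at most $r$ vertices, then $m\le2\xi m+3\xi rm<m$. Hence there is a thread.

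Remove blocks one at a time until nothing is left. Call a step along an edge *up* if it moves to a block removed later, *down* if it moves to a block removed earlier, and *level* otherwise. Two properties follow.

1. From any vertex there are at most two steps that are up or level. Indeed, its degree was at most two when it was removed.
2. If a simple path takes a down step, then only level steps, and then an up step, there are exactly $r$ level steps in between. Indeed, the block it visits has two distinct edges to later blocks. That block is therefore a thread, and the path crosses it from end to end.

**Counting.** Fix one of the $3^y$ patterns of up, down and level steps. After deleting the level steps, it has the form
$$U^{*}\,D^{d_1}U^{u_1}\cdots D^{d_m}U^{u_m}\,D^{*},\qquad d_i,u_i\ge1,$$
where the first and last groups may be empty and $m$ may be zero. By property 2,
$$\sum_{i=1}^m(d_i+u_i+r)\le y. \tag{6}$$

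Build a path with this pattern from its first vertex. Consider the stretch from the first to the last down step of the group $D^{d_i}$, and let $y_i$ be its length. It can be chosen in at most $2^{y_i}\Delta^{d_i}$ ways by walking forwards. It can also be chosen in at most $2^{y_i}\Delta^L$ ways, by choosing its last vertex and walking backwards with property 1.

If the final group $D^*$ is nonempty, choose the part of the path from its first down step onwards by walking backwards from the given last vertex. This has at most two choices per step. Every remaining step is up or level, and also has at most two choices.

The number of paths with this pattern is thus at most $2^y\prod_i\Delta^{\min(d_i,L)}$. Reversing the path gives the same bound with $u_i$ in place of $d_i$. The geometric mean of the two bounds is at most
$$2^y\prod_i\Delta^{\min((d_i+u_i)/2,\ L)}.$$
For every $z\ge0$ we have $\min(z/2,L)\le(z+r)L/(2L+r)$, as one checks separately for $z\le2L$ and $z\ge2L$. By (6), the count is at most $2^y\Delta^{yL/(2L+r)}$. Summing over the patterns proves the lemma. ∎

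We next check the sparsity hypothesis on the later part of $H$. The edges of $H$ join consecutive layers in the order $D_1,R_1,D_2,R_2,\dots,R_T,D_{T+1}$. Fix $\alpha\in(0,1)$ and set
$$h=\Big\lfloor\frac{\alpha T}8\Big\rfloor,\qquad K=2^T,\qquad \xi=\frac{8\log_2(12s)}{\alpha T}.$$
Let $H'$ be the subgraph induced by $R_{T-2h}$ and all later layers.

**Lemma 6.5.** *With probability $1-o(1)$, every subgraph of $H'$ with $m\le K^{1-3\alpha/4}$ vertices has at most $(1+\xi)m$ edges.*

*Proof.* It suffices to consider connected subgraphs. A connected counterexample contains a tree on $m$ vertices and $f=\lfloor\xi m\rfloor+2$ further edges among those vertices.

There are at most $4^m$ ordered rooted trees on $m$ vertices, and all expected degrees are at most $3s$. So the expected number of $m$-vertex trees in $H'$ is at most $4N(12s)^m$. Each further edge is present independently with probability at most $p=K^{-1+\alpha/4}$.

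We have $m/f\le1/\xi\le T$ and $(12s)^{1/\xi}=K^{\alpha/8}$. The probability of a counterexample of size $m$ is therefore at most
$$4N(12s)^m\Big(\frac{e\,m^2p}{2f}\Big)^f\le4N\big(2Tm\,K^{-1+3\alpha/8}\big)^f.$$
For $m\le T^2$, use $f\ge2$ to bound this by $K^{-1+3\alpha/4+o(1)}$. For $T^2<m\le K^{1-3\alpha/4}$, the base of the power is at most $2TK^{-3\alpha/8}$ and $f\ge T$, so the bound is $K^{-\Omega(T)}$. The sum over $m$ tends to zero. ∎

### 6.4 The classical lower bound

Fix a graph $H$ with maximum degree at most $\Delta$ that satisfies Lemma 6.5. Fix also the coins of a classical algorithm making at most $N^{1-\alpha}$ queries. Let $G$ be the set of ratings it reads, and let $G'=G\cap H'$.

Whatever the answers to its queries, $G'$ touches at most $2\Delta N^{1-\alpha}\le K^{1-3\alpha/4}$ vertices. So Lemma 6.4 applies to $G'$ with
$$L=\frac T{\log_2\Delta},\qquad r=\Big\lfloor\frac1{6\xi}\Big\rfloor.$$
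Since $r/L\to\alpha/48$, we have $L/(2L+r)\le1/2-\alpha/250$ for large $T$.

**Faithful paths are unlikely.** Condition on $x$, $w$ and $V$. This determines $G$ and the algorithm's output. Under this conditioning, the ratings are faithful independently. Each is faithful with probability $2\varepsilon/(1+\varepsilon)$ if it equals $x_iw_j$, and with probability zero otherwise.

Hence the conditional probability that two given vertices are joined in $G'$ by a faithful simple path of length $y$ is at most $\rho^y$, where
$$\rho=12\,\varepsilon\,\Delta^{1/2-\alpha/250}=24\,(\ln T)\,\Delta^{-\alpha/250}=o(1).$$

Call a user *recent* if it lies in one of the last $h$ batches. All but a $2^{-h}$ fraction of the users are recent. A path that starts at a recent user and leaves $H'$ has an initial segment in $H'$ of length at least $2h$, ending in $R_{T-2h}$. The probability that $G$ contains any faithful path of this kind is at most
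$$N^2\sum_{y\ge2h}\rho^y=o(1), \tag{7}$$
because $N=2^{O(T)}$, $h=\Omega(T)$ and $\rho=o(1)$.

If the algorithm outputs two distinct recent users, a faithful path between them either leaves $H'$ or lies in $G'$. The probability that $G$ contains such a path is therefore at most
$$o(1)+\sum_{y\ge1}\rho^y=o(1). \tag{8}$$
These bounds are uniform in $x,w,V$, so they also hold without the conditioning.

**Without a faithful path there is no information.** Now condition instead on the transcript and on the set $F\subseteq G$ of faithful ratings that were read. The algorithm is deterministic. Given $x$ and $w$, the probability of a feasible transcript together with $F$ is therefore
$$\varepsilon^{|F|}\Big(\frac{1-\varepsilon}2\Big)^{|G|-|F|}\prod_{(i,j)\in F}\mathbf 1\big[x_iw_j=\operatorname{sign}V_{ij}\big].$$
So $(x,w)$ is conditionally uniform among the assignments that satisfy the constraints in $F$. Flipping all signs in a connected component of $F$ preserves this distribution, where an isolated vertex counts as a component. If users $i$ and $i'$ lie in different components, then $x_ix_{i'}$ is a uniform sign.

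Suppose the algorithm outputs users $i,i'$ and a sign $b$. Let $\mathcal E$ be the event that $i,i'$ are distinct and recent, and that $b=x_ix_{i'}$. By (8),
$$\Pr[\mathcal E]\le\frac12+o(1). \tag{9}$$

**The three tasks.** Taking $b=+1$ in (9) proves the bound for (B).

For (A), Claim 6.3 shows that the target distribution gives $\mathcal E$ probability $1-o(1)$, on average over the input. By (9), the average total variation distance is at least $1/2-o(1)$.

For (C), condition also on the supplied values $x_ix_N$. They are functions of $x$, so (7) still holds. They add constraints only among the users of $R_T$. By (7), with probability $1-o(1)$ the component of user 1 in $F$ contains no user of $R_T$. Flipping that component then preserves all constraints and changes $x_1x_N$. The algorithm is thus correct with probability at most $1/2+o(1)$.

Averaging over $H$ and the coins completes the proof of Theorem 6.1. ∎
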